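# The price of unknown duplication in confidence bands for merged data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saegusa (2020) constructed a confidence band for a distribution function from overlapping sources whose duplicated records are not identified. The sources are assumed to be sampled independently, which fixes the rate of duplication. We determine the cost of removing this assumption. Each sample remains a simple random sample from its source, but the samples may be coupled in any way that depends only on a finite-valued first-stage variable with known population counts. For every fixed overlap structure, vector of sampling fractions and bound $1/k$ on the probability of a tie, we find the smallest asymptotic width that a band valid under all such couplings can guarantee when the samples are in fact independent. Our upper and lower bounds differ by a factor depending only on the confidence level. The upper bound comes from a band based on tie counts, which is valid in finite samples. With $J$ sources, the largest loss in width is of order $(1+J/k)^{1/4}$. If the coupling may also depend on the variable of interest, then $J$ equal samples from the whole population are worth, in the worst case, at most order $\log J$ independent ones.

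**Key words:** data integration, honest confidence band, lower bound, sample overlap.

## 1. Introduction

We study how narrow a confidence band for a distribution function $F$ can be when merged samples contain an unknown number of duplicated records. SAEGUSA (2020) showed that a valid band does not require knowing *which* records are duplicates. His band does use *how many* there are: the sources are sampled independently, so the sampling fractions determine the rate of duplication. Independence fails when studies share participants or surveys coordinate their samples, and without identifiers the analyst cannot count the duplicates directly.

Our setting is his two-stage scheme with a discrete first-stage variable and without independence:

- The population consists of i.i.d. pairs $(V_i,X_i)$, $i\le N$, with law $P$. The variable $V$ takes values in a finite set $\mathscr V$ of *cells*, with probabilities $\nu_v>0$. The distribution function of $X$ in cell $v$ is $F_v$, and the target is $F=\sum_v\nu_vF_v$.

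- Each of $J$ sources is a nonempty union of cells. The set $S_v$ of sources containing cell $v$ is nonempty. Cell $v$ has $N_v$ units and source $j$ has $N^{(j)}$ units.

- Given the population, the sample $A_j$ is a simple random sample without replacement of $\lceil p_jN^{(j)}\rceil$ units from source $j$, where $0<p_j\le1$. A *design* is any conditional joint law of $(A_1,\dots,A_J)$ with these marginals. The independent design is denoted by $D_0$.

- Let $A_{jv}$ be the part of $A_j$ in cell $v$, and let $n_{jv}=|A_{jv}|$. The analyst observes the counts $N_v$ and, for each $(j,v)$, the unlabelled values $X_i$, $i\in A_{jv}$.

We call $(\nu_v,S_v,p_j)$ the *layout* and hold it fixed as $N\to\infty$. SAEGUSA (2020) uses only $N$ and the $N^{(j)}$, not the $N_v$. Revealing the $N_v$ strengthens our lower bound, and our upper bound uses them.

Independence matters. If two sources cover the population, have the same small sampling fraction and select the same units, then his nominal 95% band for a continuous $F$ has limiting coverage below 70%. One would like a band that is valid for such designs and is still as narrow as his under $D_0$.

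We show that this is impossible in general, and we find the best possible order of width for every layout. Suppose, for example, that there is one cell, the sample sizes are $n_1\ge\dots\ge n_J$, and two independent copies of $X$ tie with probability at most $1/k$. Then the optimal width is of order $n_{\rm eff}^{-1/2}$, where
$$
n_{\rm eff}=\min\Big\{N,\ \sum_{j\le k}n_j+\Big(k\sum_{j>k}n_j^2\Big)^{1/2}\Big\}. \tag{1}
$$
When independence is assumed, the corresponding size is $\min\{N,\sum_jn_j\}$. Thus, with no restriction on ties ($k=1$), sample sizes add only in quadrature. For any layout, the loss is bounded once $k\ge J$.

Estimation from overlapping sources goes back to HARTLEY (1962). Uniform limit theorems are given by SAEGUSA (2019) and HAN and WELLNER (2021), and efficiency for dual frames is studied by MORIKAWA and KIM (2026). In meta-analysis, LIN and SULLIVAN (2009) and BOM and RACHINGER (2020) correct for a known overlap, while PROVINCE and BORECKI (2013) estimate the resulting correlation from many test statistics. For unknown correlations, COCCI and PLAGBORG-MØLLER (2025) derive worst-case standard errors and CHA et al. (2026) add best-case ones. With one cell, worst-case standard errors give no improvement over the largest sample alone, whereas (1) can be much larger than $n_1$.

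The closest idea we know is due to SCHMELLING (1995), who infers a common correlation from estimates that agree too well. We use this signal for arbitrary patterns of duplication, through a weighted version of the collision statistic of BATU et al. (2013). That undetectable alternatives limit the size of honest confidence sets, sometimes at a fourth-root rate, is familiar from LI (1989) and LOW (1997). Our contributions are the optimal order for every layout, the sampling designs that force it, and a finite-sample band that attains it.

Section 2 gives the lower bound and Section 3 the matching band. Section 4 treats couplings that depend on $X$, and Section 5 evaluates the bounds in examples. The appendix contains the proofs.

## 2. Lower bound on the width

Except in Section 4, we consider designs that satisfy the following condition.

**Condition 2.1.** *The design depends on the population only through $V_1,\dots,V_N$.*

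A band is a pair of data-dependent functions $F_N^-\le F_N^+$. Its width is $W_N=\sup_x\{F_N^+(x)-F_N^-(x)\}$. Fix $\alpha\in(0,1)$. We call the band *honest* if
$$
\liminf_{N\to\infty}\ \inf_{P,D}\ \Pr\nolimits_{P,D}\big(F_N^-(x)\le F(x)\le F_N^+(x)\text{ for all }x\big)\ge1-\alpha, \tag{2}
$$
where $P$ ranges over the laws with cell probabilities $\nu_v$, and $D$ over the designs satisfying Condition 2.1.

Let $s_v$ be the probability that two independent draws from $F_v$ are equal. For an integer $k\ge1$, let $\mathscr P_k$ be the class of laws with $\max_vs_v\le1/k$. The class $\mathscr P_1$ is unrestricted.

*Hartley weights* are numbers $\rho_{jv}\ge0$, $j\in S_v$, with $\sum_{j\in S_v}\rho_{jv}=1$ for each $v$. Define
$$
\Phi_1(\rho)=\sum_v\sum_{j\in S_v}\frac{\nu_v\rho_{jv}^2}{p_j},\qquad
\Phi_2(\rho)=\Big(\sum_v\sum_{j\in S_v}\frac{\nu_v^2\rho_{jv}^2}{p_j^2}\Big)^{1/2},
$$
and
$$
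\Psi_k=1+\min_\rho\Big\{\Phi_1(\rho)+\frac{\Phi_2(\rho)}{\sqrt k}\Big\},\qquad
\Psi_\infty=1+\min_\rho\Phi_1(\rho)=1+\sum_v\frac{\nu_v}{\sum_{j\in S_v}p_j}.
$$
The term 1 accounts for sampling the population and $\Phi_1$ for sampling the sources. The term $\Phi_2/\sqrt k$ is the cost of not knowing the amount of duplication.

**Theorem 2.1.** *For every layout and every $k\ge1$, every honest band satisfies*
$$
\liminf_{N\to\infty}\ \sup_{P\in\mathscr P_k}E_{P,D_0}\big[\sqrt N\,W_N\big]\ge\frac{(1-\alpha)^{5/2}}{96}\sqrt{\Psi_k}.
$$
*This remains true if (2) is required only for $P\in\mathscr P_k$. If (2) is required only for $D=D_0$, the bound holds with $\Psi_\infty$ in place of $\Psi_k$.*

The band of SAEGUSA (2020) has the order $\sqrt{\Psi_\infty/N}$. To see this, take $\rho_{jv}\propto p_j$. By his Theorem 2.2, adding an independent centered Gaussian process to his limit process gives a time-changed Brownian motion with total variance at most $\Psi_\infty$. The inequalities of Jensen, Doob and Markov then bound his limiting critical value by $2\sqrt{\Psi_\infty/\alpha}$. We therefore measure the price of dropping independence by $\sqrt{\Psi_k/\Psi_\infty}$.

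The designs behind Theorem 2.1 draw the small samples in a cell from a hidden pool of units. These samples share the error of the pool, which cancels when they are compared with each other. A large independent sample would reveal that error. We prevent this by placing slightly more than half of each large sample inside the pool, in a proportion that makes the shared error cancel from the covariance of every contrast. Only a slight underdispersion of the small samples remains visible.

## 3. Confidence band

Fix Hartley weights $\rho$ and put $\hat\nu_v=N_v/N$. If $n_{jv}<2$ for some $j\in S_v$, report the band $[0,1]$. Otherwise proceed as follows.

- With $\mathbb F_{jv}$ the empirical distribution function of $A_{jv}$, compute the post-stratified Hartley estimator
$$
\hat F_N=\sum_v\hat\nu_v\sum_{j\in S_v}\rho_{jv}\mathbb F_{jv}.
$$

- Let $B_{jlv}$ be the proportion of pairs in $A_{jv}\times A_{lv}$ with equal values of $X$, including the diagonal pairs when $j=l$. Let $U_{jv}$ be that proportion among pairs of distinct records in $A_{jv}$. Compute
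$$
T=\sum_v\hat\nu_v^2\Big\{\sum_{j,l\in S_v}\rho_{jv}\rho_{lv}B_{jlv}-\sum_{j\in S_v}\rho_{jv}U_{jv}\Big\},\qquad
\eta=\max_{v,\,j\in S_v}\frac{\hat\nu_v}{n_{jv}-1}.
$$

- Report the intersection of $[0,1]$ with
$$
\hat F_N(x)\pm C_\alpha\big(N^{-1/2}+|T|^{1/2}+\eta\big). \tag{3}
$$

No step identifies a duplicate. Distinct records in one sample tie only by chance, whereas records in different samples also tie through duplication. The statistic $T$ removes the chance ties in expectation. It need not concentrate around its mean, but we prove that it is unlikely to be much closer to zero than its mean is, unless that mean is $O(\eta^2)$.

**Theorem 3.1.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that (3) covers $F$ with probability at least $1-\alpha$ for every $N$, layout, $\rho$ and $P$, and every design satisfying Condition 2.1.*

**Theorem 3.2.** *For every layout, $\rho$ and $k\ge1$, the width of (3) satisfies*
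$$
\limsup_{N\to\infty}\ \sup_{P\in\mathscr P_k}E_{P,D_0}\big[\sqrt N\,W_N\big]\le7C_\alpha\Big\{1+\Phi_1(\rho)+\frac{\Phi_2(\rho)}{\sqrt k}\Big\}^{1/2}.
$$

With the minimizing weights, the right side is $7C_\alpha\sqrt{\Psi_k}$. Hence **the optimal width of an honest band is of order $\sqrt{\Psi_k/N}$**, with constants free of $J$, $k$ and the layout. The value of $k$ enters only through the weights, so a wrong value does not affect coverage. We have not optimized the constants. The band (3) establishes attainability and is not calibrated for practical use.

## 4. Extension to couplings that depend on the variable of interest

Without Condition 2.1, each sample is still a simple random sample given the whole population. Nevertheless, most of the remaining benefit of merging is lost.

**Theorem 4.1.** *Let there be one cell, let $p_1\ge\dots\ge p_J$, and let $\alpha<1/2$. If (2) holds with $D$ ranging over all designs, then*
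$$
\liminf_{N\to\infty}\ \sup_{P\in\mathscr P_1}E_{P,D_0}\big[\sqrt N\,W_N\big]\ge c_\alpha\Big\{1+\frac1{\max_jp_j\log(j+1)}\Big\}^{1/2},
$$
*where $c_\alpha>0$ depends only on $\alpha$.*

Consider $J\ge2$ samples of size $n$ with a common fraction $p\le1/J$, and leave $F$ unrestricted. The effective sample size is of order $nJ$ if independence is assumed, of order $n\sqrt J$ under Condition 2.1, and at most of order $n\log J$ without it. We do not prove a matching upper bound for Theorem 4.1. Its proof matches two laws outside their tails, a device that also gives a logarithmic barrier for robust intervals in LUO and GAO (2024).

## 5. Examples

The first result gives formula (1) and the largest possible price.

**Proposition 5.1.** *(a) For one cell and $p_1\ge\dots\ge p_J$, put $H=\sum_{j\le k}p_j+(k\sum_{j>k}p_j^2)^{1/2}$. Then $1/3\le(\Psi_k-1)H\le4$.*

*(b) The supremum of $\Psi_k/\Psi_\infty$ over all layouts with $J$ sources is $1+\sqrt{J/k}$.*

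Next suppose that every source covers the population and $p_j=p$, so that $V$ is merely a label released with each record. Equal weights minimize both $\Phi_1$ and $\Phi_2$, and
$$
\Psi_k=1+\frac1{Jp}+\frac1p\Big(\frac{\sum_v\nu_v^2}{Jk}\Big)^{1/2}. \tag{4}
$$
For $p\le1/J$ and unrestricted $F$, the price stays bounded as $J$ grows if and only if $\sum_v\nu_v^2=O(1/J)$. This requires at least order $J$ label values, and $J$ equally likely values suffice. Thus about $\log_2J$ shared bits per record are necessary and sufficient to remove the loss in order. This number does not grow with $N$, and each label value is then shared by about $N/J$ units.

Finally, even for two sources, the original band cannot be made honest by an asymptotically negligible change.

**Proposition 5.2.** *Let there be one cell, $J\ge2$, $p_j=p<1$ and equal weights. Let $F$ have finite support with at least two points, and let $q$ be the limiting critical value of SAEGUSA (2020). A band that lies within $\hat F_N\pm\{q+o_P(1)\}/\sqrt N$ under $F$ and $D_0$ is not honest.*

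## References

BATU, T., FORTNOW, L., RUBINFELD, R., SMITH, W. D., WHITE, P., (2013). Testing closeness of discrete distributions. *J. ACM*, 60(1), Article 4.

BOM, P. R. D., RACHINGER, H., (2020). A generalized-weights solution to sample overlap in meta-analysis. *Res. Synth. Methods*, 11, pp. 812–832.

CARBERY, A., WRIGHT, J., (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, pp. 233–248.

CHA, J., SASAKI, Y., TAN, N. M. P., (2026). Bounds for standard errors in combined data. arXiv:2606.24867.

COCCI, M. D., PLAGBORG-MØLLER, M., (2025). Standard errors for calibrated parameters. *Rev. Econ. Stud.*, 92.

HAN, Q., WELLNER, J. A., (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.*, 49, pp. 459–485.

HARTLEY, H. O., (1962). Multiple frame surveys. In *Proceedings of the Social Statistics Section, American Statistical Association*, pp. 203–206.

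LI, K.-C., (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17, pp. 1001–1008.

LIN, D.-Y., SULLIVAN, P. F., (2009). Meta-analysis of genome-wide association studies with overlapping subjects. *Amer. J. Hum. Genet.*, 85, pp. 862–872.

LOW, M. G., (1997). On nonparametric confidence intervals. *Ann. Statist.*, 25, pp. 2547–2554.

LUO, Y., GAO, C., (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

MORIKAWA, K., KIM, J. K., (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

MOSSEL, E., O'DONNELL, R., OLESZKIEWICZ, K., (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171, pp. 295–341.

PROVINCE, M. A., BORECKI, I. B., (2013). A correlated meta-analysis strategy for data mining "OMIC" scans. *Pac. Symp. Biocomput.*, pp. 236–246.

SAEGUSA, T., (2019). Large sample theory for merged data from multiple sources. *Ann. Statist.*, 47, pp. 1585–1615.

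SAEGUSA, T., (2020). Confidence bands for a distribution function with merged data from multiple sources. *Statistics in Transition new series*, 21(4), pp. 144–158.

SCHMELLING, M., (1995). Averaging correlated data. *Physica Scripta*, 51, pp. 676–679.

## APPENDIX

### Designs with prescribed overlaps

A *pattern* for cell $v$ is a law $\pi$ of a random subset of $S_v$ whose indicators $R_j$ satisfy $ER_j=p_j$. It is *regular* if the empty set and all singletons have positive probability. Put $\Gamma_{jl}=E[R_jR_l]/(p_jp_l)$.

Given regular patterns for some cells, called *modified*, we define a design. First draw all the counts $n_{jv}$ as under $D_0$. Then treat the cells independently. In a modified cell:

1. Form disjoint blocks of $\lfloor N_v\pi(I)\rfloor$ units, one for each $I\subset S_v$ with $|I|\ge2$, and put block $I$ into the samples $j\in I$.
2. Complete each sample to size $n_{jv}$ with *private* units, used by no other sample.
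3. Permute the units of the cell uniformly at random.

By regularity, this is possible when $N_v$ is large and each $n_{jv}/N_v$ is close to $p_j$. When it is not possible, and in unmodified cells, draw the $A_{jv}$ independently and uniformly with the given sizes.

For fixed $j$, the sets $A_{jv}$ are independent and uniform given the counts, as they are under $D_0$. So $A_j$ is exactly a simple random sample, and Condition 2.1 holds.

**Lemma A.1.** *Let $0<\theta<1$ and $\mathcal L\subset S_v$. Suppose that $\sum_{j\in\mathcal L}p_j\le\theta$ and that $p_j<\theta$ for $j\in S_v\setminus\mathcal L$. Put $u_j=0$ on $\mathcal L$ and $u_j=(1/\theta-1)/2$ elsewhere. There is a regular pattern with $1-\pi(\emptyset)\le2\theta$ and*
$$
\Gamma=\operatorname{diag}(1/p_j-1-2u_j)+\mathbf 1\mathbf 1^\top+u\mathbf 1^\top+\mathbf 1u^\top. \tag{5}
$$

*Proof.* Take $R_j$, $j\in\mathcal L$, to be independent Bernoulli$(p_j)$ variables. Let $\ell\le\theta$ be the probability that at least one equals 1, and put $\gamma=(1+\theta)/2$. Let the pool indicator $Z$ equal 1 with conditional probability $\gamma$ on that event and $(\theta-\gamma\ell)/(1-\ell)$ off it. Both probabilities lie in $(0,1)$, and $EZ=\theta$. For $j\notin\mathcal L$, let $R_j$ be $Z$ times an independent Bernoulli$(p_j/\theta)$ variable.

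This pattern is regular, and $1-\pi(\emptyset)\le\ell+\theta$. For $j\ne l$, the entry $\Gamma_{jl}$ equals $1$, $\gamma/\theta$ or $1/\theta$ according as two, one or none of $j,l$ lie in $\mathcal L$. In each case it equals $1+u_j+u_l$. Finally, $\Gamma_{jj}=1/p_j$. □

**Lemma A.2.** *Condition on a sequence of counts with $N_v/N\to\nu_v$ and $n_{jv}/N_v\to p_j$. Let cell $v$ be sampled either with a regular pattern $\pi$, or independently with $p_j<1$ for all $j\in S_v$. In the latter case let $\pi$ be the product pattern.*

*Let $F_v$ be supported on $d+1$ fixed points. Let $f_N\in\mathbb R^d$ list its first $d$ masses, which may be random but are independent of the selection. Assume that*
$$
\sqrt{N\nu_v}\,(f_N-f)\rightsquigarrow\mathcal N(0,t\Sigma),\qquad \Sigma=\operatorname{diag}(f)-ff^\top,
$$
*with $\Sigma$ nonsingular and $t\ge0$. Let $Y_j\in\mathbb Z^d$ count these $d$ values in $A_{jv}$, and let the $E_j$ be independent and uniform on $[-\frac12,\frac12)^d$. Then*
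$$
\Big(\sqrt{N\nu_v}\,\{(Y_j+E_j)/n_{jv}-f\}\Big)_{j\in S_v}
$$
*converges in total variation to the nonsingular law $\mathcal N(0,(\Gamma+t\mathbf 1\mathbf 1^\top)\otimes\Sigma)$.*

*Proof.* The fraction of the cell selected by exactly the sources in $I$ tends in probability to $\pi(I)$. By a subsequence argument, we may treat these fractions as deterministic.

Condition on $f_N$ and on the values of the units shared by several samples. The private units contribute independent multinomial vectors with sizes of order $N$. Apply the multinomial local limit theorem and Scheffé's lemma. The displayed vector, minus its conditional mean, has a conditional law at total variation distance $o_P(1)$ from the nonsingular law $\mathcal N(0,\Delta\otimes\Sigma)$, where $\Delta=\operatorname{diag}(\pi(\{j\})/p_j^2)$.

By the central limit theorem, the conditional mean converges weakly to $\mathcal N(0,(\Gamma-\Delta+t\mathbf 1\mathbf 1^\top)\otimes\Sigma)$. Convolution with a fixed nonsingular normal law turns weak convergence into pointwise convergence of densities. Scheffé's lemma finishes the proof. □

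Rounding recovers $Y_j$ from $Y_j+E_j$, so adding $E_j$ preserves total variation distances between laws of the data.

### The lower bound

*Proof of Theorem 2.1.* Put $\varepsilon=(1-\alpha)/4$ and $K=3/\varepsilon\ge12$.

*Step 1: the design.* Minimize $\Phi_1+\Phi_2/\sqrt k$ over real $\rho$, subject only to $\sum_j\rho_{jv}=1$. The objective is smooth and coercive on this affine space. At a minimizer, put $\beta_v=\nu_v/(\sqrt k\,\Phi_2)$. The Lagrange equations are
$$
\rho_{jv}\,(2p_j+\beta_v)/p_j^2=\lambda_v,\qquad j\in S_v .
$$
Since the weights in each cell sum to one, all $\lambda_v$ and $\rho_{jv}$ are positive. So this minimizer also attains the minimum defining $\Psi_k$. Multiplying the equations by $\nu_v\rho_{jv}$ and summing gives
$$
\sum_v\nu_v\lambda_v=2\Phi_1+\Phi_2/\sqrt k\ge\Psi_k-1 .
$$
Let $\mathcal L_v=\{j\in S_v:p_j\ge\beta_v\}$. We have $\lambda_vp_j\le3\rho_{jv}$ on $\mathcal L_v$ and $\lambda_vp_j\le3\beta_v\rho_{jv}/p_j$ off it. Therefore
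$$
\sum_{j\in\mathcal L_v}p_j\le\frac3{\lambda_v},\qquad
k\sum_v\sum_{j\in S_v\setminus\mathcal L_v}\lambda_v^2p_j^2\le9k\sum_v\sum_{j\in S_v}\frac{\beta_v^2\rho_{jv}^2}{p_j^2}=9. \tag{6}
$$

Modify the cells with $\lambda_v\ge2K$, using Lemma A.1 with $\mathcal L=\mathcal L_v$ and $\theta_v=K/\lambda_v\le1/2$. Its hypotheses follow from (6), which gives $p_j/\theta_v\le3/K\le1/4$ off $\mathcal L_v$. Call the resulting design $D_1$, and put $\theta_v=1$ in unmodified cells. Then $1/\theta_v\ge\max\{1,\lambda_v/(2K)\}$ in every cell, so
$$
\sum_v\nu_v/\theta_v\ge\Psi_k/(4K). \tag{7}
$$

*Step 2: the data barely distinguish $D_1$ from $D_0$.* Give the $F_v$ independent priors. Each is supported on $\{1,\dots,2k\}$, with Dirichlet masses whose parameters all equal $N\nu_v/(2kt)$. The constant $t$ is chosen below. Since $s_v\to1/(2k)$ in probability, the prior probability of $\mathscr P_k$ tends to one. The priors satisfy the assumption of Lemma A.2 with $d=2k-1$.

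Let $Q_0$ and $Q_1$ be the joint laws of parameter and observations under $D_0$ and $D_1$. The counts $(N_v,n_{jv})$ have the same law under both, and they satisfy the limits in Lemma A.2 in probability. Given the counts, the cells are independent, and unmodified cells have the same data law under both designs. By Lemma A.2 and bounded convergence, the total variation distance between the two data laws tends to the distance between two products of normal laws, indexed by the modified cells.

In one such cell, the Kullback–Leibler divergence between these normal laws is $2k-1$ times
$$
\mathrm{KL}\big\{\mathcal N(0,\Gamma^1+t\mathbf 1\mathbf 1^\top)\,\big\|\,\mathcal N(0,\Gamma^0+t\mathbf 1\mathbf 1^\top)\big\},
$$
where $\Gamma^1$ is (5) and $\Gamma^0$ is (5) with $u=0$. Split the normal vector into one coordinate and the differences from that coordinate. Under either law, the distribution of the differences is free of $t$. Given the differences, the remaining coordinate has a linear mean free of $t$ and variance $t+O(1)$. By the chain rule, as $t\to\infty$ the divergence tends to that between the laws of the differences.

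The last three terms of (5) vanish on contrasts. The differences are therefore distributed as differences of independent normal variables, with variances $1/p_j-1-2u_j$ under one law and $1/p_j-1$ under the other. These variances agree on $\mathcal L_v$. Off $\mathcal L_v$ their ratio is $1-x_j$, where
$$
x_j=\frac{1/\theta_v-1}{1/p_j-1}\le\frac{p_j}{\theta_v}\le\frac14 .
$$
By data processing, the divergence between the differences is at most
$$
\tfrac12\sum_{j\notin\mathcal L_v}\{-x_j-\log(1-x_j)\}\le\tfrac12\sum_{j\notin\mathcal L_v}x_j^2.
$$
Multiply by $2k-1$ and sum over the modified cells. By (6), the limit of the total divergence is at most $9/K^2=\varepsilon^2$. Pinsker's inequality now lets us fix $t\ge\max_v1/\theta_v$ so large that the two data laws are at total variation distance at most $\varepsilon+o(1)$.

*Step 3: narrow bands fail under $D_1$.* Reveal the identities of all sampled units. Suppose that $M_v$ distinct units are sampled in cell $v$, and that $M_v'$ of them have $X\le k$. Under $Q_1$, the values $F_v(k)$ are then conditionally independent, with laws
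$$
\mathrm{Beta}\Big(\frac{N\nu_v}{2t}+M_v',\ \frac{N\nu_v}{2t}+M_v-M_v'\Big).
$$
In probability, $M_v'/M_v\to1/2$ and $M_v/(N\nu_v)\to m_v$ for a constant $m_v\le2\theta_v$. Hence the conditional law of $\sqrt N F(k)$, after centering, converges weakly in probability to a normal law with variance
$$
\sigma^2=\sum_v\frac{\nu_v}{4(m_v+1/t)}\ge\sum_v\frac{\nu_v}{12\theta_v}\ge\frac{\varepsilon\Psi_k}{144},
$$
by (7). The limit density is at most $1/(\sigma\sqrt{2\pi})$. Thus a data-dependent interval of length at most $2\varepsilon\sigma/\sqrt N$ contains $F(k)$ with $Q_1$-probability at most $\varepsilon+o(1)$. Honesty and Step 2 give
$$
4\varepsilon\le Q_1(\sqrt NW_N>2\varepsilon\sigma)+\varepsilon+o(1)\le Q_0(\sqrt NW_N>2\varepsilon\sigma)+2\varepsilon+o(1).
$$
Since the prior concentrates on $\mathscr P_k$, the limit inferior in the theorem is at least $4\varepsilon^2\sigma\ge\varepsilon^{5/2}\sqrt{\Psi_k}/3$. This is the stated bound, and coverage was used only on $\mathscr P_k$.

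For the last assertion, apply Step 3 with $D_1=D_0$ and $\theta_v=\min\{1,\sum_{j\in S_v}p_j\}$. Then $m_v\le\theta_v$, and (7) holds with $\Psi_\infty$ in place of $\Psi_k$. □

### The upper bound

Below, $C$ denotes absolute constants and $\|\cdot\|$ the supremum norm.

**Lemma A.3.** *Let the $X_i$ be independent, with independent copies $X_i'$, and let the $w_i$ be constants. Then*
$$
E\sup_x\Big|\sum_iw_i\{I(X_i\le x)-\Pr(X_i\le x)\}\Big|^2\le16\sum_iw_i^2\Pr(X_i\ne X_i').
$$

*Proof.* By Jensen's inequality and symmetrization with independent signs $\epsilon_i$, the left side is at most
$$
E\sup_x\Big|\sum_i\epsilon_iw_iI(X_i\ne X_i')\{I(X_i\le x)-I(X_i'\le x)\}\Big|^2
\le4E\sup_x\Big|\sum_i\epsilon_iw_iI(X_i\ne X_i')I(X_i\le x)\Big|^2 .
$$
Condition on all $X_i,X_i'$, order the terms by $X_i$, and apply Doob's $L^2$ inequality. □

Now condition on the $V_i$ and the samples, with all $n_{jv}\ge2$. By Condition 2.1, the $X_i$ are independent with laws $F_{V_i}$. For distinct units $i,i'$ in cell $v$, define
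$$
w_i=\sum_{j:\,i\in A_{jv}}\frac{\hat\nu_v\rho_{jv}}{n_{jv}},\qquad
b_{ii'}=\sum_{j:\,i,i'\in A_{jv}}\frac{\hat\nu_v^2\rho_{jv}}{n_{jv}(n_{jv}-1)},\qquad
c_{ii'}=w_iw_{i'}-b_{ii'}.
$$
Put $c_{ii}=w_i^2$, and put $b_{ii'}=c_{ii'}=0$ for units in different cells. Then
$$
\hat F_N(x)=\sum_iw_iI(X_i\le x),\qquad T=\sum_{i,i'}c_{ii'}I(X_i=X_{i'}).
$$
The weights $w_i$ in cell $v$ sum to $\hat\nu_v$, and $\sum_{i'\ne i}b_{ii'}=\hat\nu_vw_i$. Also $w_i\le\eta$ and $b_{ii'}\le\eta w_{i'}$. Consequently
$$
\sum_{i'}c_{ii'}=0,\qquad|c_{ii'}|\le\eta w_{i'}\le\eta^2. \tag{8}
$$
Write $g_i=1-s_{V_i}$, $\mu=\sum_iw_i^2g_i$, $\tau=\sum_iw_i^2$ and $s=\max_vs_v$.

**Lemma A.4.** *Conditionally on the cells and samples,*
$$
E|T|\le3\tau+\Big(2s\sum_{i\ne i'}b_{ii'}^2\Big)^{1/2}. \tag{9}
$$
*If $\mu>0$, then for $0<\varepsilon\le1$,*
$$
\Pr(|T|<\varepsilon\mu)\le C\big(\sqrt\varepsilon+\varepsilon^{-3}\eta/\sqrt\mu\big). \tag{10}
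$$

*Proof.* Replace $X$ by finer and finer finite-valued roundings that eventually separate any two real numbers. Then $T$ is eventually unchanged and the $s_v$ converge. By Fatou's lemma, it suffices to treat finite support.

Let $\xi_i$ be the centered indicator vector of the value $X_i$. Let $\Sigma_i$ be its covariance matrix and $\omega_i=\operatorname{tr}\Sigma_i^2$. These depend only on the cell of $i$. We have $|\xi_i|^2\le2$, $\operatorname{tr}\Sigma_i=g_i$ and $\omega_i\le g_i^2\le g_i$. Also $\omega_i\le s$, because $\Sigma_i$ is dominated by the diagonal matrix of the masses. The zero row sums in (8) give
$$
T=T_0+Q,\qquad T_0=\sum_iw_i^2|\xi_i|^2,\qquad Q=\sum_{i\ne i'}c_{ii'}\langle\xi_i,\xi_{i'}\rangle .
$$
Here $ET_0=\mu$, $\operatorname{Var}T_0\le2\eta^2\mu$ and $EQ=0$. With $\kappa_i=\sum_{i'\ne i}c_{ii'}^2$,
$$
EQ^2=2\sum_i\kappa_i\omega_i\le2s\Big(\tau^2+\sum_{i\ne i'}b_{ii'}^2\Big).
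$$
Since $T_0\ge0$ and $\mu\le\tau$, this proves (9).

For (10), we may assume $\eta^2\le\mu$. We replace the $\xi_i$ one at a time by independent $\mathcal N(0,\Sigma_i)$ vectors, following the Lindeberg method as in MOSSEL et al. (2010). The moment bounds must not depend on the smallest atom, so we derive them directly.

Let each $\zeta_i$ be either $\xi_i$ or its Gaussian replacement. Then
$$
E(\zeta_i^\top\Sigma_i\zeta_i)^2\le3g_i\omega_i.
$$
In the discrete case, the quadratic form is at most $2g_i$ and has mean $\omega_i$. In the Gaussian case, its second moment is at most $3\omega_i^2$.

For distinct $i,i'$ in one cell, we also have $E\langle\zeta_i,\zeta_{i'}\rangle^4\le9\omega_i$. If both vectors are discrete, use $|\langle\xi_i,\xi_{i'}\rangle|\le2$. Otherwise integrate out a Gaussian vector and use the preceding display.

Put $L_i=\sum_{i'\ne i}c_{ii'}\langle\zeta_i,\zeta_{i'}\rangle$. Given $\zeta_i$, its terms are independent and centered. By (8), $\kappa_ig_i\le\eta^2\mu$. Thus $EL_i^2=\kappa_i\omega_i$ and
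$$
EL_i^4\le9\omega_i\sum_{i'\ne i}c_{ii'}^4+9\kappa_i^2g_i\omega_i\le9\kappa_i\omega_i(\eta^4+\eta^2\mu)\le18\eta^2\mu\,\kappa_i\omega_i .
$$
The Cauchy–Schwarz inequality gives $E|L_i|^3\le C\eta\sqrt\mu\,\kappa_i\omega_i$.

Let $r^2=\mu^2+EQ^2$, and let $Q^*$ be the fully Gaussian version of $Q$. Fix a smooth $\psi$ with $I_{[-2,2]}\le\psi\le I_{[-3,3]}$. At the $i$th replacement, the quadratic form is $2L_i$ plus a term free of $\zeta_i$. Expand in $L_i$ to third order. The expectations of the terms of order at most two agree for the two choices of $\zeta_i$, so
$$
\Big|E\psi\Big(\frac{\mu+Q}{\varepsilon r}\Big)-E\psi\Big(\frac{\mu+Q^*}{\varepsilon r}\Big)\Big|\le\frac{C\eta\sqrt\mu\,EQ^2}{\varepsilon^3r^3}\le\frac{C\eta}{\varepsilon^3\sqrt\mu}.
$$

We use the following case of Theorem 8 of CARBERY and WRIGHT (2001). If $G$ is a polynomial of degree at most two in a Gaussian vector of any dimension and $EG^2>0$, then
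$$
\Pr\{|G|\le\delta(EG^2)^{1/2}\}\le C\sqrt\delta\qquad\text{for all }\delta>0.
$$
Since $E(\mu+Q^*)^2=r^2\ge\mu^2$, it follows that $\Pr(|\mu+Q|\le2\varepsilon\mu)$ is bounded by the right side of (10). Finally, $\Pr(|T_0-\mu|\ge\varepsilon\mu)\le2\eta^2/(\varepsilon^2\mu)$, which is absorbed into that bound. □

*Proof of Theorem 3.1.* Let $\bar F=\sum_v\hat\nu_vF_v$. This is the conditional mean, given the $V_i$, of the empirical distribution function of the whole population. Jensen's inequality and Lemma A.3 give $E\|\bar F-F\|^2\le16/N$. Conditionally on the cells and samples, Lemma A.3 gives $E\|\hat F_N-\bar F\|^2\le16\mu$. Therefore, outside an event of probability at most $\alpha/2$, either the band is $[0,1]$ or
$$
\|\hat F_N-F\|\le8\alpha^{-1/2}\big(N^{-1/2}+\sqrt\mu\big).
$$

With $C$ from (10), choose $\varepsilon\le1$ and then $\delta>0$ so that $C\sqrt\varepsilon\le\alpha/4$ and $C\varepsilon^{-3}\delta\le\alpha/4$. If $\eta\ge\delta\sqrt\mu$, then $\sqrt\mu\le\eta/\delta$. Otherwise, (10) gives $\mu\le|T|/\varepsilon$ with conditional probability at least $1-\alpha/2$. The theorem follows with $C_\alpha=8\alpha^{-1/2}\max\{\varepsilon^{-1/2},\delta^{-1}\}$. □

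*Proof of Theorem 3.2.* Put $n_{jlv}=|A_{jv}\cap A_{lv}|$ and $(n)_2=n(n-1)$. Expanding the squares,
$$
\tau=\sum_v\hat\nu_v^2\sum_{j,l\in S_v}\rho_{jv}\rho_{lv}\frac{n_{jlv}}{n_{jv}n_{lv}},\qquad
\sum_{i\ne i'}b_{ii'}^2=\sum_v\hat\nu_v^4\sum_{j,l\in S_v}\rho_{jv}\rho_{lv}\frac{(n_{jlv})_2}{(n_{jv})_2(n_{lv})_2}.
$$
Under $D_0$, we have $n_{jv}/N\to\nu_vp_j$ and, for $j\ne l$, $n_{jlv}/N\to\nu_vp_jp_l$ in probability. So $N\tau$ and $N^2\sum b_{ii'}^2$ converge in probability to constants bounded by $1+\Phi_1$ and $1+\Phi_2^2$, respectively. Their laws do not depend on the $F_v$.

On the event that all $n_{jv}\ge N\nu_vp_j/2$, these two variables and $N\eta$ are bounded for large $N$. The complement has exponentially small probability by Hoeffding's inequality, and $W_N\le1$ there. By (9), Jensen's inequality and bounded convergence, the limit superior is at most
$$
2C_\alpha\Big[1+\big\{3(1+\Phi_1)+\sqrt{2/k}\,(1+\Phi_2)\big\}^{1/2}\Big].
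$$
The expression in braces is at most $5(1+\Phi_1+\Phi_2/\sqrt k)$, and $2(1+\sqrt5)<7$. □

### Remaining proofs

*Proof of Theorem 4.1.* Put $H=\max_jp_j\log(j+1)$ and $\varepsilon=(1-2\alpha)/4$. Let $h\le1/3$ be a small positive constant, depending only on $\alpha$ and chosen below. If $H\ge h$, the result follows from Theorem 2.1 and $\Psi_1\ge1$. Assume $H<h$, so that all $p_j\le1/2$, and put $\delta=\sqrt{h/H}\ge1$.

Let $X$ be Bernoulli with mean $1/2$ under $P_0$ and mean $1/2+\delta/(2\sqrt N)$ under $P_1$. The data are the numbers $Y_j$ of ones in the samples, whose sizes are $n_j=\lceil p_jN\rceil$. Put $z_j=(2Y_j-n_j)/\sqrt{n_j}$ and $t_j^2=2\log(4j^2/\varepsilon)$. Under $(P_0,D_0)$, each $Y_j$ has the Binomial$(n_j,1/2)$ mass function $g_j^0$. By Hoeffding's inequality, the event $G=\{|z_j|\le t_j\text{ for all }j\}$ has probability at least $1-\varepsilon$.

Under $P_1$, write the number of ones in the population as $(N+m\sqrt N)/2$. By Chebyshev's inequality, $|m|\le2\delta/\sqrt\varepsilon$ with probability at least $1-\varepsilon$. Given such a population, a design must give $Y_j$ a hypergeometric mass function $g_j^1$. By Stirling's formula, uniformly over these $m$ and over $|z_j|\le t_j$,
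$$
\begin{aligned}
\log\frac{g_j^1}{g_j^0}&=\frac{z_j^2}2-\frac{(z_j-m\sqrt{p_j})^2}{2(1-p_j)}-\frac12\log(1-p_j)+o(1)\\
&\ge-\big(p_jt_j^2+2|m|t_j\sqrt{p_j}+m^2p_j\big)+o(1).
\end{aligned}
$$
Both $p_jt_j^2$ and $m^2p_jt_j^2$ are at most $h$ times a constant depending only on $\varepsilon$, and $t_j\ge1$. Choose $h$ so small that $g_j^1\ge(1-\varepsilon)g_j^0$ on this range, for all $j$ and all large $N$.

Let $\Lambda$ be $1-\varepsilon$ times the restriction to $G$ of the data law under $(P_0,D_0)$. Its mass $a$ satisfies $(1-\varepsilon)^2\le a<1$, and its marginals satisfy $\Lambda_j\le g_j^1$. For the populations just described, draw $(Y_1,\dots,Y_J)$ from
$$
\Lambda+(1-a)\bigotimes_j\frac{g_j^1-\Lambda_j}{1-a},
$$
which has marginals $g_j^1$. Then choose $Y_j$ ones and $n_j-Y_j$ zeros uniformly to form $A_j$. For all other populations, sample independently. Each $A_j$ is a simple random sample given the population, so this is a design.

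Under $P_1$ and this design, the data law dominates $(1-\varepsilon)\Lambda$. It is therefore within $3\varepsilon$ in total variation of the data law under $(P_0,D_0)$. Under $(P_0,D_0)$, the band thus covers both distribution functions with probability at least $1-2\alpha-3\varepsilon-o(1)=\varepsilon-o(1)$. They differ by $\delta/(2\sqrt N)$ at $x=0$, and $\delta^2\ge(h/2)(1+1/H)$. □

*Proof of Proposition 5.1.* (a) Write $H=H_1+H_2$ for its two terms. For any $\rho$, the Cauchy–Schwarz inequality on $j\le k$ and on $j>k$ gives
$$
1\le\sqrt{\Phi_1H_1}+\Phi_2H_2/\sqrt k.
$$
So $y=(\Psi_k-1)H$ satisfies $1\le\sqrt y+y$, which forces $y\ge1/3$.

If $H_1\ge H_2$, take $\rho_j\propto p_jI(j\le k)$. Then $\Phi_1$ and $\Phi_2/\sqrt k$ are both at most $1/H_1$. If $H_2>H_1$, take $\rho_j\propto p_j^2I(j>k)$. Then $\Phi_2/\sqrt k=1/H_2$ and $\Phi_1\le kp_k/H_2^2\le H_1/H_2^2\le1/H_2$. In both cases $\Psi_k-1\le4/H$.

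(b) For $\rho_{jv}\propto p_j$, we have $\Phi_1=\Psi_\infty-1$ and
$$
\Phi_2^2=\sum_v|S_v|\Big(\frac{\nu_v}{\sum_{j\in S_v}p_j}\Big)^2\le J\Phi_1^2.
$$
This gives the upper bound. It is approached in (4) with one cell and $p\to0$. □

*Proof of Proposition 5.2.* Use Lemma A.1 with $\mathcal L=\emptyset$ and any $\theta\in(p,1)$ to define $D_1$. By Lemma A.2 with $t=0$, the smoothed data under $D_0$ and $D_1$ converge in total variation to nonsingular normal laws. The two sequences of data laws are therefore contiguous, and the band lies within $\hat F_N\pm\{q+o_P(1)\}/\sqrt N$ under $D_1$ as well.

Under $D_1$, the process $\sqrt N(\hat F_N-F)$ converges to an $F$-Brownian bridge multiplied by $\{1/(Jp)+(1-1/J)/\theta\}^{1/2}$. The value $q$ is the $1-\alpha$ quantile of the supremum norm for the strictly smaller multiplier obtained at $\theta=1$. The supremum norm of this finite-dimensional bridge has a continuous, strictly increasing distribution function on $[0,\infty)$. Hence the limit superior of the coverage under $D_1$ is below $1-\alpha$. □
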